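# Can Users Find the Fix? A Sharp Computational Threshold for Collectively Amplifying One Item

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that truncates the singular values of its ratings matrix can erase a niche item. Fedorova, Kitch and Podimata showed that mainstream users can restore the item by uprating it together. They gave sufficient conditions for success and left open whether effective strategies can be computed efficiently. We study this question for a prescribed collective, one target item and ratings in $[0,1]$. The answer depends on the collective's *leverage* $h$, the largest influence a member has on her own fitted rating.

In the majority-minority model with a picky target, suppose each member's top rating is $1$, and that upratings of size at most $\eta$ can make the recommender learn an additional dimension. For constants $h,\eta\in(0,1)$, a Pareto improvement can be found in polynomial time if $\eta+h<1$. If $\eta+h>1$, it is NP-hard to find a strategy that helps even one user.

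The open question was posed for the popularity gap class. We show that deciding whether a prescribed collective can help anyone is NP-hard there too. When the class's ratings gap is at most $1/2$, the spare capacity needed to add a dimension efficiently is of order exactly $n^{-1/2}$ for $n$ items, unless P = NP.

## 1 Introduction

Users who believe that a platform suppresses some content sometimes organize to engage with it on purpose. Fedorova, Kitch and Podimata [1], henceforth FKP, model such campaigns against a recommender that keeps only the singular values above an *exploration limit* $\alpha$. Under truthful ratings, a minority's preferences fall below this limit. A collective of majority users can push them above it by uprating an item that the minority likes.

FKP's algorithm takes the participants as given and searches for a common uprating value that meets a sufficient condition. An organizer faces a larger problem: which of the willing users should uprate, and by how much? Asking everyone need not work. If the participants have similar tastes, their upratings resemble an existing popular column and supply no new dimension. FKP consider general strategies in their Appendix H and leave the existence of an efficient algorithm open. We ask two questions.

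> **(Q1)** *Algorithms:* How close can a polynomial-time organizer come to the best strategy available to her collective?
>
> **(Q2)** *Limits:* Is the remaining loss due to the analysis, or must every efficient method incur it?

### 1.1 Our Contributions

**Model.** We use FKP's model. A strategy *lifts* the target if it raises an additional singular value above $\alpha$. Every strategy certified by FKP's conditions lifts. We replace those conditions by an exact quadratic criterion, whose diagonal terms define the leverage $h$.

**Informal results: Algorithms.** Suppose the target can be lifted while each member uses at most a $1-h$ fraction of her capacity. Then a convex program, followed by deterministic rounding, finds a lifting strategy within capacity (Theorem 3.1). Each member either abstains or uses her full capacity.

**Informal results: Limits.** Our main result is that the fraction $1-h$ is optimal for every $h\in(0,1)$, unless P = NP (Theorem 4.1). This holds in FKP's simplest setting, with disjoint preferences and one picky item. In the positive instances, a uniform uprating by part of the collective gives every user a favorite item. In the negative instances, no strategy helps anyone, whether or not it lifts. In particular, the least effective uprating admits no constant-factor approximation.

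**Informal results: The popularity gap class.** When the ratings gap $\Delta$ of this class is at most $1/2$, leverage is $O(n^{-1/2})$. We prove NP-hardness with a slack of the same order (Theorem 5.2), which answers FKP's question negatively for prescribed collectives. In contrast, if the whole majority is available and $\Delta\le1/30$, our algorithm always finds a lifting strategy (Proposition 5.3).

### 1.2 Related works

**Algorithmic collective action.** The closest work is [1], which supplies the model and the observation that lifting improves recommendations. It proves no computational lower bound. The broader framework is due to Hardt et al. [2], and campaigns on recommenders are studied empirically in [3, 4]. Work on poisoning matrix factorization gives gradient-based attacks [5] and stability bounds [6].

**Quadratic and spectral optimization.** Several selection problems involving singular values are NP-hard [7, 8]. Over the symmetric cube, the approximation threshold for positive semidefinite forms is $2/\pi$ [9, 10]. Forms with zero diagonal admit a logarithmic approximation, with nearly matching hardness under quasi-polynomial reductions [11, 12, 13]. Our form is indefinite and our box has a corner at the origin, so these results do not give our threshold. We must also realize the form by nonnegative ratings and rule out strategies that help without lifting.

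**Techniques.** Making a binary quadratic program concave by changing its diagonal goes back to Hammer and Rubin [14], and our rounding is the method of conditional expectations. Encoding two-prover games as quadratic programs over distributions is due to [15, 16], and replicating variables to dilute a diagonal appears in [12]. Theorem 5.2 combines set splitting with a Hadamard matrix, an idea of Charikar, Newman and Nikolov [17].

## 2 Model & Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_j$ for the $j$th largest singular value. The all-ones vector and matrix are $\mathbf 1$ and $J$.

### 2.1 The learner and the collective

The true ratings form a rational matrix $R^\star\in[0,1]^{m\times n}$. Its first $\bar n$ columns, the *popular* items, form a matrix $A$ with rows $a_u$ and rank $k\ge1$. Put $\sigma=\sigma_k(A)$. The *target* is item $\bar n+1$, with true column $b$. User $u$'s highest true rating is $\bar r_u$.

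The learner has a limit $0<\alpha<\sigma$ with $\alpha^2$ rational. It forms $\widehat R$ by discarding all singular values of the reported matrix $\widetilde R$ that are at most $\alpha$. Each user receives an item maximizing her row of $\widehat R$. Ties go to columns of largest $\ell_1$ norm and are then broken uniformly. Her welfare is her expected true rating of the item received.

The *collective* $\mathcal C$ is a prescribed set of majority users, called *members*. A *strategy* is a vector $y\ge0$ supported on $\mathcal C$ with $b+y\in[0,1]^m$. It changes the target column to $b+y$. It is *uniform* if its nonzero entries are equal. It *helps* a user if her welfare exceeds her welfare under $y=0$. It is *effective* if it helps someone and harms no one.

We consider both of FKP's settings.

**Definition 1 (Picky instance).** The matrix $R^\star$ has no zero row and is block diagonal, with a majority block on the popular items and a minority block $R_{\min}$ satisfying $\sigma_1(R_{\min})<\alpha$. Some users rate the target positively, and these *picky users* rate nothing else.

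**Definition 2 (Popularity gap instance).** The matrix $A$ has rank $\bar n$. Let $\kappa$ be the largest $\ell_1$ norm of an unpopular column, and let $\Delta=2^{5/2}\kappa n^{3/2}/\sigma^2$. We require the following.

1. Each user's top items are all popular (a majority user) or all unpopular (a minority user). There is a minority user.
2. Each majority user's top rating exceeds her non-top ratings by more than $\Delta$.
3. Each minority user rates some popular item above $\Delta$.
4. $(n-\bar n)\kappa<\alpha^2<\Delta\sigma^2$.

### 2.2 Lifting and leverage

**Definition 3.** A strategy $y$ *lifts* if $\sigma_{k+1}([A\;\;b+y])>\alpha$. Set
$$H=A(A^\top A-\alpha^2I)^{-1}A^\top,\qquad \Phi(x)=\|x\|^2-x^\top Hx.$$
The *leverage* of the collective is $\max_{u\in\mathcal C}H_{uu}$.

The nonzero eigenvalues of $H$ are $\sigma_j(A)^2/(\sigma_j(A)^2-\alpha^2)$, so $H\succeq0$. As $\alpha\to0$, its diagonal tends to the usual leverage scores of linear regression. Moreover,
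$$H_{uu}\le\frac{\|a_u\|^2}{\sigma^2-\alpha^2}.\tag{1}$$

**Lemma 2.1 (Exact criterion).** *A strategy $y$ lifts if and only if $\Phi(b+y)>\alpha^2$.*

The next lemma is FKP's argument with the exact criterion in place of their bound.

**Lemma 2.2 (Lifting is effective).** *Consider a picky instance, or a popularity gap instance whose only unpopular item is the target. If $y$ lifts and $b_u+y_u<\bar r_u$ for every member, then $y$ is effective. Every majority user, and every user whose favorite is the target, receives a top item.*

With further unpopular items in a popularity gap instance, FKP deduce a welfare gain under additional margin conditions. For those instances our algorithmic claims concern lifting only.

A strategy that does not lift still rotates the learned subspace. Our lower bounds need to know exactly how.

**Lemma 2.3 (Scores without lifting).** *Suppose $A$ has full column rank, $\widetilde R=[A\;\;x]$ and $\Phi(x)\le\alpha^2$. Let $\lambda$ be the least eigenvalue of $\widetilde R^\top\widetilde R$. Then $\Phi(x)\le\lambda\le\alpha^2$, and row $u$ of $\widehat R$ is $(a_u+\rho_uw,\;x_u-\rho_u)$, where*
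$$w=(A^\top A-\lambda I)^{-1}A^\top x,\qquad \rho_u=\frac{x_u-a_u\cdot w}{1+\|w\|^2}.$$

Proofs are in Appendix A.

## 3 When can a collective find a strategy?

Give each member a rational *capacity* $0\le c_u\le1-b_u$, and set $c_u=0$ for everyone else. Let $h<1$ be a rational upper bound on the leverage. For $0\le p\le c$, define
$$f(p)=\Phi(b+p)+\sum_{u\in\mathcal C}p_u\big((1-h)c_u-p_u\big),$$
$$F(p)=\Phi(b+p)+\sum_{u\in\mathcal C}(1-H_{uu})\,p_u(c_u-p_u).$$
The function $F$ is the expected value of $\Phi$ when each member independently uprates by $0$ or $c_u$, with mean $p_u$. The function $f$ is a concave lower bound on $F$.

> **Algorithm (Relax-and-Round).**
> 1. Maximize $f$ over $0\le p\le c$. If the maximum is at most $\alpha^2$, report failure.
> 2. For each member in turn, replace $p_u$ by whichever of $0$ and $c_u$ gives the larger value of $F$.
> 3. Return $p$.

**Theorem 3.1 (Finding a lifting strategy).** *Suppose the leverage is at most $h<1$. Relax-and-Round runs in polynomial time, and any strategy it returns lifts. It returns a strategy whenever some $y$ with $0\le y\le(1-h)c$ lifts.*

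The proof is in Appendix B.

**Example.** Suppose $N$ members rate a single popular item $1$, and $s$ picky users rate the target $1$, with $s<\alpha^2<N$. For $j$ participants, FKP's condition requires $\eta<1$ and $\alpha^2<s+\eta^2j-\eta j$, which is impossible. The exact value is
$$\Phi=s+\eta^2j\Big(1-\frac{j}{N-\alpha^2}\Big).$$
For fixed $\alpha,s,\eta$ and large $N$, half of the members can therefore lift the target, while all $N$ together cannot.

To compare the algorithm with the lower bound, we fix one search problem.

**Definition 4 ($\mathrm{Amplify}(h,\eta)$).** The input is a picky instance with leverage at most $h$, in which each member's top rating is $1$. It is promised that some strategy with all entries at most $\eta$ lifts. The task is to find any strategy, with entries up to $1$, that helps some user.

**Corollary 3.2.** *For rational $h,\eta\in(0,1)$ with $\eta+h<1$, $\mathrm{Amplify}(h,\eta)$ can be solved in polynomial time by a uniform, effective strategy.*

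This follows by taking $c_u=\eta/(1-h)<1$ in Theorem 3.1 and applying Lemma 2.2.

## 4 Can any efficient method do better?

**Theorem 4.1 (The threshold is sharp).** *Fix rational $h,\eta\in(0,1)$ with $\eta+h>1$. Consider picky instances with true ratings in $\{0,\frac12,1\}$, one unpopular item, leverage at most $h$, and top rating $1$ for every member. It is NP-hard to distinguish the following cases.*

- **Yes:** *A uniform strategy of value $\eta$ lifts, is effective, and gives every user a top item.*
- **No:** *No strategy helps any user.*

*Moreover, $\mathrm{Amplify}(h,\eta)$ has no polynomial-time algorithm unless P = NP.*

Taking $h=1-\eta/2$ with $\eta$ arbitrarily small gives the following consequence.

**Corollary 4.2.** *Unless P = NP, the least value of $\max_u y_u$ over effective strategies in picky instances cannot be approximated in polynomial time within any constant factor.*

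The proof of Theorem 4.1 has two parts. First, we show that a recommender can present a collective with a quadratic form of our choosing, in such a way that only lifting helps.

**Lemma 4.3 (Realizing a quadratic form).** *Let $z_1,\dots,z_q\in\{-1,0,1\}^M$, let $\tau$ and $d\le M$ be positive integers, and put $G=\frac1{2\tau}\sum_iz_iz_i^\top$. In time polynomial in $M,q,\tau$, one can construct a picky instance with ratings in $\{0,\frac12,1\}$, one unpopular item, and $M$ members of top rating $1$, such that:*

1. *the restriction of $H$ to the members is $G+\beta J$, where $0<\beta\le M^{-2}$;*
2. *a strategy $y$ lifts if and only if $\|y\|^2-y^\top(G+\beta J)y>d$;*
3. *a strategy that does not lift helps no one.*

For the last property, all members like a common *decoy* item. Any campaign that fails to lift promotes the decoy to picky users more strongly than it promotes the target.

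Second, we choose $G$ using Label Cover, with one cluster of members for each vertex-label pair. A perfect labeling lets whole clusters act together at no leverage cost. Without a good labeling, a successful strategy would have to spread thinly over many clusters, and each participant would then lose nearly an $h$ fraction of her contribution. The two cases yield gains proportional to $\eta^2$ and roughly $(1-h)^2$. Appendix C gives the details.

## 5 What happens in the popularity gap class?

The assumptions of this class force leverage to be small.

**Proposition 5.1.** *Every popularity gap instance has leverage below $1/(2^{5/2}(1-\Delta)\sqrt n)$. If $\Delta\le1/2$, Relax-and-Round therefore finds a lifting strategy whenever some $y\le(1-\frac1{2\sqrt n})c$ lifts.*

This slack vanishes as the catalog grows, but its order cannot be improved.

**Theorem 5.2 (Hardness in the popularity gap class).** *There is a constant $c_0>0$ with the following property. For popularity gap instances with $\Delta<1/2$, one unpopular item, and top rating $1$ for every member, it is NP-hard to distinguish the following cases.*

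- **Yes:** *A uniform strategy of value $1-c_0/\sqrt n$ lifts, is effective, and gives every user a top item.*
- **No:** *No strategy lifts, and no strategy helps any user.*

FKP's general strategies also allow members to lower ratings. In both hardness theorems the members' true ratings of the target are $0$, so the No case covers those strategies too.

The hard instances contain majority users outside the collective. When $\Delta$ is small, lifting is easy without such users.

**Proposition 5.3 (Full participation).** *Consider a popularity gap instance with $\Delta\le1/30$. Suppose every majority user $u$ will report any target rating in $[0,\bar r_u/2]$. Then reports that lift the target exist and can be found in polynomial time.*

Proofs are in Appendix D.

## 6 Discussion

FKP's sufficient conditions can be replaced by an exact test for lifting, and the search for a strategy can be solved up to a factor $1/(1-h)$ in the size of the upratings. No smaller factor is possible unless P = NP.

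**Assumptions and limitations.** The organizer knows the ratings and changes a single column. The algorithm competes with lifting strategies, whereas the lower bounds exclude all helpful strategies. We do not determine the complexity of satisfying FKP's particular sufficient inequalities.

The hardness results are worst-case. The instances of Theorem 4.1 have a narrow singular value gap, while those of Theorem 5.2 have $\sigma/\alpha\to\infty$. On the boundary $\eta+h=1$, the algorithm still lifts, but an uprating of $1$ ties with a member's favorite, so we do not claim a Pareto improvement there.

**Future work.** It would be useful to know the threshold when both $h$ and $\sigma/\alpha$ are fixed. Lemma 2.3 also shows that picky users receive the target without lifting whenever $\|w\|^2>\max_jw_j$. We do not know how well one can optimize over strategies of that kind.

# Supplementary Material

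## A Supplementary material for Section 2

**Proof of Lemma 2.1.** Put $x=b+y$. The number of singular values of $[A\;\;x]$ above $\alpha$ equals the number of positive eigenvalues of
$$\begin{pmatrix}A^\top A-\alpha^2I&A^\top x\\x^\top A&\|x\|^2-\alpha^2\end{pmatrix}.$$
The upper left block is invertible and has exactly $k$ positive eigenvalues. Its Schur complement is $\Phi(x)-\alpha^2$. The claim follows from Sylvester's law of inertia. ∎

**Proof of Lemma 2.2.** In a picky instance, $\widetilde R$ is block diagonal. One block consists of the majority and picky users on the first $\bar n+1$ items. It has rank $k+1$ and all its nonzero singular values exceed $\alpha$, so it is reproduced exactly. The other block is a submatrix of $R_{\min}$ and is discarded. Since $b_u+y_u<\bar r_u$ for members, everyone in the first block receives a true top item. Under truthful ratings, each minority user has a zero row in $\widehat R$, receives a popular item, and has welfare $0$. So the picky users gain and nobody loses.

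In the second setting, all $n$ singular values exceed $\alpha$. Hence $\widehat R=\widetilde R$ and everyone receives a true top item. FKP prove that under truthful ratings every minority user of a popularity gap instance receives a popular item [1, Appendix H]. These users therefore gain. ∎

**Proof of Lemma 2.3.** Lemma 2.1 gives $\lambda\le\alpha^2$. By interlacing, the other eigenvalues are at least $\sigma^2>\alpha^2$. Since $\lambda$ is not an eigenvalue of $A^\top A$, its eigenvector can be scaled to $z=(-w,1)$. The eigenvector equations give the stated formula for $w$, and
$$\lambda=\|x\|^2-x^\top A(A^\top A-\lambda I)^{-1}A^\top x\ge\Phi(x).$$
Finally, $\widehat R=\widetilde R(I-zz^\top/\|z\|^2)$, which has the stated rows. ∎

## B Supplementary material for Section 3

**Proof of Theorem 3.1.** The quadratic part of $f$ is $-p^\top Hp$. Step 1 is thus a rational convex quadratic program, which can be solved exactly in polynomial time [18].

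If $0\le y\le(1-h)c$ lifts, then $f(y)\ge\Phi(b+y)>\alpha^2$. In this case the algorithm does not report failure.

For $0\le p\le c$,
$$F(p)\ge\Phi(b+p)+(1-h)\sum_{u\in\mathcal C}p_u(c_u-p_u)=f(p)+h\|p\|^2\ge f(p).$$
The coefficient of $p_u^2$ in $F$ is zero, so $F$ is affine in each coordinate and Step 2 never decreases it. At the end, each $p_u$ lies in $\{0,c_u\}$. Hence $\Phi(b+p)=F(p)>\alpha^2$, and $p$ lifts by Lemma 2.1. ∎

## C Supplementary material for Section 4

### C.1 Proof of Lemma 4.3

Let $K=1+\lceil\operatorname{tr}G\rceil$ and $g=16M^2K$. Repeat every $z_i$ exactly $16gK$ times and multiply $\tau$ by $16gK$. This leaves $G$ unchanged and ensures $\tau\ge16gK$. We continue to write $q$ for the length of the list.

**Members.** Set $z_0=\mathbf 1$. Create popular items $(i,+)$ and $(i,-)$ for $0\le i\le q$, so that $\bar n=2q+2$. Member $u$ gives item $(i,\pm)$ the rating $(1\pm z_{i,u})/2$. All members rate the decoy $(0,+)$ at $1$. Call this block $A_{\mathcal C}$.

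The vectors $o_i=(e_{i,+}-e_{i,-})/\sqrt2$ are orthonormal and orthogonal to $\mathbf 1$. Writing $L=\sum_uy_u$, we have
$$A_{\mathcal C}^\top y=\frac L2\mathbf 1+\frac L{\sqrt2}o_0+\sum_{i\ge1}\frac{z_i\cdot y}{\sqrt2}o_i.\tag{2}$$

**Other majority users.** Define
$$T=\tau I-(\tau-g)o_0o_0^\top+gJ.$$
Its eigenvalue is $\tau+g\bar n$ on $\mathbf 1$, is $g$ on $o_0$, and is $\tau$ on the orthogonal complement of these two vectors. Its off-diagonal entries are at least $g\ge M$. Consequently, for any integer $\alpha$,
$$W=\alpha^2I+T-A_{\mathcal C}^\top A_{\mathcal C}$$
has entries in $\frac14\mathbb Z$ and nonnegative off-diagonal entries. Choose a polynomially bounded positive integer $\alpha$ with $\alpha^2>d$ and $W_{jj}\ge\sum_{j'\ne j}W_{jj'}$ for every popular item $j$.

For each unordered pair $j\ne j'$, add $4W_{jj'}$ users who rate just these two items, at $1/2$. For each $j$, add $4(W_{jj}-\sum_{j'\ne j}W_{jj'})$ users who rate just $j$, at $1/2$. These users have Gram matrix $W$. Therefore
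$$A^\top A-\alpha^2I=T\succ0,$$
so $A$ has full column rank and $\sigma>\alpha$.

**Minority users.** Add $\alpha^2-d$ users who rate only the target, at $1$. The result is a picky instance of polynomial size.

**Properties 1 and 2.** By (2),
$$y^\top A_{\mathcal C}T^{-1}A_{\mathcal C}^\top y=y^\top Gy+\beta L^2,\qquad \beta=\frac{\bar n}{4(\tau+g\bar n)}+\frac1{2g}\le\frac1g\le\frac1{M^2}.$$
This is property 1. Since $A^\top b=0$ and $b\cdot y=0$,
$$\Phi(b+y)=\alpha^2-d+\|y\|^2-y^\top Gy-\beta L^2.$$
Lemma 2.1 gives property 2.

**Property 3.** Majority users already receive top items under truthful ratings, so only picky users can be helped. Suppose $y\ne0$ does not lift. Then $0<L\le M$ and $y^\top Gy\le(K-1)L$. Take $\lambda$ and $w$ from Lemma 2.3, and set $\theta=\alpha^2-\lambda$. We have
$$0\le\theta\le\alpha^2-\Phi(b+y)\le d+(K-1)M+1\le g.$$
Now $w=(T+\theta I)^{-1}A_{\mathcal C}^\top y$, so (2) gives
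$$w_{0,+}\ge\frac{L}{2(g+\theta)}\ge\frac L{4g}$$
and
$$\|w\|^2\le\frac{L^2}{4g^2\bar n}+\frac{L^2}{2g^2}+\frac{y^\top Gy}{\tau}\le\frac{ML}{g^2}+\frac{KL}\tau\le\frac L{8g}.$$
By Lemma 2.3, a picky user's estimated row is $(w,\|w\|^2)/(1+\|w\|^2)$. The decoy strictly outscores the target, so her welfare remains $0$. ∎

### C.2 An inequality from Label Cover

A *Label Cover* instance is a bipartite graph with a finite label set at each vertex. Each edge $e=(v,v')$ carries a map $\pi_e$ from the labels of its left endpoint $v$ to those of its right endpoint $v'$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $v'$. We use the following standard consequence of the PCP theorem and parallel repetition.

**Theorem C.1** ([19, 20]). *For every $\varepsilon>0$, it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies at most an $\varepsilon$ fraction. This holds with label sets of constant size, and with all vertices on the same side having the same positive degree.*

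Let $N$ be the number of vertices. For a vector $P=(P_{v,a})$ indexed by vertex-label pairs, let $P_v$ be its part at $v$. Put $\ell_v=\sum_aP_{v,a}$ and $L=\sum_v\ell_v$, and define
$$(\pi_eP_v)_{a'}=\sum_{a:\,\pi_e(a)=a'}P_{v,a}.$$
Let $ZP$ list the differences $\ell_v-\ell_{v'}$ for all pairs of vertices, together with the coordinates of $\pi_eP_v-P_{v'}$ for all edges $e=(v,v')$. The matrix $Z$ has entries in $\{-1,0,1\}$.

**Claim C.2.** *If no labeling satisfies more than an $\varepsilon\le1/4$ fraction of the edges, then every $P\ge0$ satisfies*
$$\|P\|^2\le\frac{4\varepsilon L^2}N+2N\|ZP\|^2.$$

*Proof.* Assume $P\ne0$, and put $\delta=\|ZP\|$. Every $\ell_v$ is at most $\hat\ell:=L/N+\delta$. Label each vertex independently according to $P_v/\ell_v$, or arbitrarily if $\ell_v=0$. Edge $e=(v,v')$ is satisfied with probability at least $(\pi_eP_v)\cdot P_{v'}/\hat\ell^2$. The average of $(\pi_eP_v)\cdot P_{v'}$ over edges is therefore at most $\varepsilon\hat\ell^2$.

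Nonnegativity gives $\|P_v\|\le\|\pi_eP_v\|$, so
$$\|P_v\|^2+\|P_{v'}\|^2\le2(\pi_eP_v)\cdot P_{v'}+\delta^2.$$
Average this over edges. By regularity, each vertex receives weight at least $1/N$. Hence
$$\frac{\|P\|^2}N\le2\varepsilon\hat\ell^2+\delta^2\le\frac{4\varepsilon L^2}{N^2}+(1+4\varepsilon)\delta^2.\qquad∎$$

### C.3 Proof of Theorem 4.1

Choose a rational $h'$ with $1-\eta<h'<h$. Then choose a rational $\varepsilon\in(0,1/8)$ with
$$\xi:=\frac{(1-h')^2}{1-8\varepsilon}<\eta^2.$$
Take an instance from Theorem C.1, and let $r$ be the number of rows of $Z$. For each vertex-label pair, create a cluster of
$$D=\left\lceil\max\left\{\frac{2+2Nr}{h-h'},\ \frac5{\eta^2-\xi}\right\}\right\rceil$$
members. The total number $M$ of members is at least $ND$. For $y\in\mathbb R^M$, let $P_{v,a}$ be the sum of $y$ over cluster $(v,a)$, so that $L=\sum_uy_u$. Define the symmetric matrix $G$ by
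$$y^\top Gy=h'\Big(\|y\|^2-\frac{\|P\|^2}D\Big)+\frac{L^2}{2ND}+\frac{2N}D\|ZP\|^2.\tag{3}$$

The first term equals $h'/D$ times the sum of $(y_u-y_{u'})^2$ over unordered pairs in a common cluster. Thus (3) is a nonnegative combination of squares of linear forms with coefficients in $\{-1,0,1\}$. Taking $\tau$ to be $ND$ times the denominator of $h'$ puts $G$ in the form required by Lemma 4.3, with polynomially many vectors. Apply that lemma with $d=\lceil\xi ND/2\rceil\le M$.

**Leverage.** By (3) and $\beta\le1/D$, every member has
$$H_{uu}=G_{uu}+\beta\le h'+\frac{2+2Nr}D\le h.$$

Write $\Gamma(y)=\|y\|^2-y^\top Gy-\beta L^2$. A strategy lifts exactly when $\Gamma(y)>d$.

**Yes case.** Fix a labeling that satisfies every edge. Set $y_u=\eta$ on its $N$ clusters and $y_u=0$ elsewhere. The first and third terms of (3) vanish. Also $L=\eta ND$ and $\|y\|^2=\eta^2ND$. Therefore
$$\Gamma(y)\ge\frac{\eta^2ND}2-1>\frac{\xi ND}2+1>d.$$
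So $y$ lifts. By Lemma 2.2, it is effective and gives every user a top item.

**No case.** Let $y\in[0,1]^M$. Using $\|y\|^2\le L$, $h'\le1$ and Claim C.2,
$$\begin{aligned}\Gamma(y)&\le(1-h')\|y\|^2+\frac{\|P\|^2-2N\|ZP\|^2}D-\frac{L^2}{2ND}\\&\le(1-h')L-\frac{(1-8\varepsilon)L^2}{2ND}\\&\le\frac{\xi ND}2\le d.\end{aligned}$$
No strategy lifts, so none helps anyone, by property 3 of Lemma 4.3.

**The search problem.** Suppose $\mathrm{Amplify}(h,\eta)$ has a polynomial-time algorithm. Run it on the constructed instance for its allotted time, and accept if it outputs a lifting strategy. Lemma 2.1 makes this test polynomial. In the Yes case the output helps someone, so it lifts by property 3. In the No case nothing lifts. This decides the problem of Theorem C.1. ∎

## D Supplementary material for Section 5

### D.1 Proof of Proposition 5.1

A minority user rates some popular item above $\Delta$ and some unpopular item higher still. Thus $\kappa>\Delta$, which means $\sigma^2>2^{5/2}n^{3/2}$. By (1) and $\alpha^2<\Delta\sigma^2$,
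$$H_{uu}\le\frac n{(1-\Delta)\sigma^2}<\frac1{2^{5/2}(1-\Delta)\sqrt n}.$$
For $\Delta\le1/2$, this is below $1/(2\sqrt n)$. Apply Theorem 3.1 with $h$ equal to the leverage. ∎

### D.2 Proof of Theorem 5.2

A two-coloring *splits* a four-element set if it gives that set two elements of each color.

**Theorem D.1** ([22, Lemma 3.2], building on [21]). *There is a constant $\gamma\in(0,1)$ with the following property. For families of four-element sets in which each element lies in at most three sets, it is NP-hard to distinguish whether some coloring splits every set, or every coloring leaves at least a $\gamma$ fraction unsplit.*

Take $\gamma$ rational. Delete unused elements and take an even number of disjoint copies of the family. We may then assume that the number $M$ of elements is large, and that there are between $M/4$ and $3M/4$ sets. In the satisfiable case, complementing the coloring on half of the copies gives a solution that uses each color $M/2$ times.

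**Construction.** Let $Q\in[M,2M)$ be a power of two, and let $U$ be a $Q\times Q$ Hadamard matrix. Let $Y$ be the set-element incidence matrix, padded with zero rows to size $Q\times M$. Put
$$Y_0=Y(I-J/M),\qquad E=\tfrac16(UY_0)^\top.$$
Rows of $Y$ sum to at most $4$ and columns to at most $3$. Hence $\|Y_0\|^2\le12$, and the entries of $E$ lie in $[-1,1]$.

There is one member per element. There are $\bar n=2Q+2$ popular items, the last of which is called the *fallback*, and $n=\bar n+1$. The members' ratings of popular items are
$$A_{\mathcal C}=\Big[\ \tfrac14(J+E)\quad\tfrac14(J-E)\quad\mathbf 1\quad 0\ \Big],$$
so that
$$A_{\mathcal C}A_{\mathcal C}^\top=\Big(1+\frac Q8\Big)J+\frac Q{288}Y_0^\top Y_0.\tag{4}$$
Define
$$\tau=\lceil12n^{3/2}\rceil,\qquad t=\frac Q{288\tau},\qquad\beta=\frac\tau{\tau+M(1+Q/8)},$$
$$\alpha^2=\left\lfloor\frac{(1+\beta)M}4-\frac{\gamma tM}{64}\right\rfloor.$$
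Since $M,Q=\Theta(n)$, both $t$ and $\beta$ are $\Theta(n^{-1/2})$.

For each popular item, add $S=\tau+\alpha^2$ non-members who rate only that item, at $1$. Finally, add one minority user, who rates the fallback $1/2$ and the target $1$. All unspecified ratings are $0$.

**Membership in the class.** Here $\kappa=1$ and $A^\top A\succeq SI$, so $\Delta\le2^{5/2}/12<1/2$. Every majority user's top rating leads her other ratings by at least $1/2$. The minority user rates the fallback above $\Delta$. For large $M$ we have $1<\alpha^2<2^{5/2}n^{3/2}$. Thus Definition 2 holds.

**The criterion.** No member rates the fallback, so its coordinate forms a separate block of $A^\top A$. The Woodbury identity gives
$$\Phi(b+y)=\frac\tau{\tau+1/4}+y^\top\big(I+A_{\mathcal C}A_{\mathcal C}^\top/\tau\big)^{-1}y.$$
In particular, $\Phi(b+y)$ is convex in $y$. Write $y=\bar y\mathbf 1+y'$ with $y'\perp\mathbf 1$. By (4) and $Y_0\mathbf 1=0$,
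$$\Phi(b+y)=\frac\tau{\tau+1/4}+\beta M\bar y^2+y'^\top(I+tY_0^\top Y_0)^{-1}y'.\tag{5}$$

**Yes case.** Choose the constant $c_0>0$ so that $c_0/\sqrt n\le\gamma t/64$ on all these instances, and put $\eta=1-c_0/\sqrt n$. Let one color class of a balanced solution uprate by $\eta$. Then $Y_0y'=0$, so (5) gives
$$\Phi(b+y)>\frac{\eta^2(1+\beta)M}4\ge\Big(1-\frac{\gamma t}{32}\Big)\frac{(1+\beta)M}4\ge\alpha^2.$$
Lemmas 2.1 and 2.2 complete this case.

**No case: no strategy lifts.** By convexity, it suffices to consider $y\in\{0,1\}^M$. Since $12t\le1$, we have $(I+tY_0^\top Y_0)^{-1}\preceq I-\frac t2Y_0^\top Y_0$. Hence
$$\Phi(b+y)\le1+M\big(\beta\bar y^2+\bar y(1-\bar y)\big)-\frac t2\|Y_0y\|^2.$$

If $|\bar y-\frac12|>\frac18$, the right side is at most $1+(\frac{15}{64}+\beta)M$. This is below $\alpha^2$ for large $M$.

Otherwise $4\bar y\in[\frac32,\frac52]$, so every unsplit set gives a coordinate of $Y_0y$ of absolute value at least $1/2$. Then $\|Y_0y\|^2\ge\gamma M/16$, and
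$$\Phi(b+y)\le1+\frac M{4(1-\beta)}-\frac{\gamma tM}{32}=\frac{(1+\beta)M}4-\frac{\gamma tM}{32}+O(1).$$
Here we used $M\beta^2=O(1)$. Since $tM=\Theta(\sqrt n)$, this is also below $\alpha^2$ for large $M$.

**No case: no strategy helps.** Apply Lemma 2.3 to $x=b+y$ for any strategy $y$. Every singular value $s$ of $A$ satisfies $s/(s^2-\lambda)\le\sqrt S/\tau$. Therefore
$$\|w\|^2\le\frac{(M+1)S}{\tau^2}=o(1),$$
uniformly in $y$. The fallback coordinate of $w$ is $\frac{1/2}{S+1/4-\lambda}>0$. The minority user has $\rho_u=1-o(1)$. Her score for the fallback thus exceeds $1/2$, while her score for the target is $o(1)$. She does not receive the target, so her welfare is at most $1/2$.

When $y=0$, the vector $w$ is supported on the fallback. The minority user then receives the fallback and has welfare exactly $1/2$. Each majority user has $\rho_u=o(1)$ and receives her top item. So no strategy improves on any user's truthful welfare. ∎

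### D.3 Proof of Proposition 5.3

Theorem 3.1 does not use the fact that $b$ is the true column. Apply it with the majority entries of $b$ replaced by $0$, with capacities $c_u=\bar r_u/2$, and with $h$ equal to the leverage. Then $\|b\|^2\le\kappa<\alpha^2$. Proposition 5.1 gives $h<1/5$, and Definition 2 gives $\sigma^2>30\alpha^2$.

The first column of $A$ has squared norm at least $\sigma^2$. Minority users contribute at most the sum of their top ratings, which is at most $(n-\bar n)\kappa<\alpha^2$. Hence $\sum_{u\in\mathcal C}\bar r_u^2>29\alpha^2$.

Take $p_u=(1-h)c_u/2\ge\bar r_u/5$, so that $\|p\|^2>29\alpha^2/25$. Since $\|H\|\le30/29$ and $b\cdot p=0$,
$$f(p)=\Phi(b+p)+\|p\|^2\ge\|p\|^2-\frac{\|p\|^2+\alpha^2}{29}>\Big(\frac{28}{25}-\frac1{29}\Big)\alpha^2>\alpha^2.$$
Relax-and-Round therefore returns lifting reports. ∎
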